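# THE RING LOADING CONSTANT EXCEEDS 9/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic between two nodes of a ring can travel clockwise or counterclockwise. If no demand may be divided between the two directions, the load on the busiest link can rise by a constant multiple of the largest demand $D$. Schrijver, Seymour, and Winkler asked for the best such constant $\beta$, and the bounds reported so far are $9/8\le\beta\le5/4$. We prove that

$$\beta\ \ge\ \frac{44}{39}\ >\ \frac98 .$$

In our examples all but four of the split demands are arbitrarily close to $D$, and the proof can be checked by hand. The same method gives the lower bound $1+\theta/4$ when all split demands must lie in $[(1-\theta)D,\,D]$, where $0<\theta\le1/2$.

**Key words.** ring loading, unsplittable flow, rounding, lower bounds

**AMS subject classifications.** 90B10, 90C10

## 1. Introduction.

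The equipment on a bidirectional optical ring must be sized for its busiest link. A planner therefore wants to choose a direction for each traffic demand so that the largest link load is small [1]. The task is easy when demands may be split between the two directions, and the usual approach is to solve that version and then round. We are concerned with what the rounding must cost.

Schrijver, Seymour, and Winkler [5] showed that no load need rise by more than $\frac32D$, where $D$ is the largest demand. They wrote $\beta$ for the best constant that can replace $3/2$. The upper bound has since been lowered to $19/14$ by Skutella [6], to $13/10$ by Däubel [2], and to $5/4$ by Unda [8].

Bad instances have been harder to come by. An example in [5] gives $\beta\ge1.01$. Skutella [6] reached $11/10$, and Däubel [2] supplied further examples with cost above $D$, including an infinite family. Using AlphaEvolve, Georgiev, Gómez-Serrano, Tao, and Wagner [3] found fifteen demands which force $1.119$. The best bound known to us is $9/8$, from computational certificates posted online [4] and reported in [8].

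We show that $9/8$ is not the answer. For every $\varepsilon>0$ there is an instance whose unsplit optimum exceeds its split optimum by at least $(44/39-\varepsilon)D$, where $44/39=1.1282\ldots$ (Theorem 6.1). The instances are long: the first of them to pass $9/8$ has 428 split demands. They can nevertheless be analyzed by hand, because a long string of nearly equal demands can be made to obey a short specification (Proposition 4.1). As a first application we obtain a lower bound for nearly equal demands, of which $9/8$ is a special case (Theorem 5.1).

Some ingredients are borrowed. Roundings are treated as walks in a strip in [5] and [6]. The ends of the strip are identified, for the purpose of upper bounds, in Skutella's argument about cyclic orders and in Unda's lifted patterns. Making every second demand as large as possible is already a feature of the example in [5].

## 2. Notation and terminology.

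We use the formulation with at most one demand for each pair of nodes.

**RING LOADING**

INSTANCE: A cycle with nodes $1,\dots,n$, and an integer demand $d_{i,j}\ge0$ for each pair $i<j$.

QUESTION: Which assignment of each demand to one of its two paths makes the largest link load least?

The optimum is denoted by $L^{\rm opt}$. When demands may be split it is denoted by $L^*$.

A *list* is a sequence of pairs $(u_1,v_1),\dots,(u_m,v_m)$ of nonnegative reals. The *size* of the $i$th pair is $u_i+v_i$. A *rounding* is a choice of $z_i\in\{v_i,-u_i\}$ for each $i$, and the *error* of the list is

$$E=\min_z\ \max_{1\le k\le m}\ \left|\sum_{i=1}^k z_i-\sum_{i=k+1}^m z_i\right| .$$

The constant $\beta$ of [5] is the supremum of $E$ over all lists whose sizes are at most 1.

A list with large error yields a gap between the two optima. This is due to Däubel [2]. We include a proof, adapting the padding used in [7].

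**PROPOSITION 2.1.** *Suppose that a list of $m\ge2$ pairs of integers has largest size $D\ge1$ and error $E$. Then some instance of* RING LOADING *with largest demand $D$ has $L^{\rm opt}-L^*\ge E$.*

*Proof.* On a ring of $2m$ nodes put $d_{i,i+m}=u_i+v_i$. Send $u_i$ along $i,i+1,\dots,i+m$ and $v_i$ the other way. Let $M_j$ be the resulting load of link $\{j,j+1\}$, and let $M=\max_jM_j$. An unsplit routing corresponds to a rounding $z$. For $1\le k\le m$ it changes the load of link $\{k,k+1\}$ by $\sum_{i\le k}z_i-\sum_{i>k}z_i$, and the load of the opposite link by the negative of this. Hence some link $\{j,j+1\}$ receives at least $M_j+E$.

Whenever $r=M-M_j$ is positive, subdivide link $\{j,j+1\}$ by new nodes $x_1,\dots,x_{4r}$. For $1\le i\le r$, add a unit demand between $x_i$ and $x_{2r+1-i}$ and another between $x_{2r+i}$ and $x_{4r+1-i}$. Routing these within the subdivided link shows that $L^*\le M$. Each of the $2r$ new demands has exactly one end among $x_{r+1},\dots,x_{3r}$. However they are routed, they therefore put at least $r$ on $\{x_r,x_{r+1}\}$ or on $\{x_{3r},x_{3r+1}\}$. It follows that $L^{\rm opt}\ge M+E$. □

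## 3. Gates.

We will design lists indirectly, by writing rules for a token that moves on the real line. Fix a real number $N\ge78$, which will be the largest size, and a positive integer $q$. Put

$$\tau=1/q,\qquad w=10-\tau .$$

Our aim is to force an error of at least $N+w$.

A *shift* adds a fixed real number to the position of the token. A *gate* $G(\delta;A,B)$ has parameters satisfying $\delta\ge0$ and $\delta+w\le B-A\le N+w$. A token arriving at $x$ either *stays* at $x$ or *advances* to $x+\delta$, subject to two rules:

- it may advance only if $x\in(A,B)+N\mathbb Z$;
- it must advance if $x\in[A+\delta+w,\ B-w]+N\mathbb Z$.

The second interval is empty if its left end exceeds its right end.

A *program* is a finite sequence of gates and shifts. A *run* is a passage of a token through the program in accordance with the rules. The run is *closed* if its first and last positions add up to a multiple of $N$.

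**PROPOSITION 3.1.** *Suppose that a program begins with a gate, has $r$ gates with advances $\delta_1,\dots,\delta_r$, and has no closed run. Then there is a list of $2r$ pairs, of sizes*

$$N-\delta_1,\ N,\ N-\delta_2,\ N,\ \dots,\ N-\delta_r,\ N,$$

*whose error is at least $N+w$. If $N$ and the parameters of the program are rational, so is the list.*

*Proof.* We may assume that the $j$th gate $G(\delta_j;A_j,B_j)$ is followed by exactly one shift $t_j$. Put $W=N+w$, put $\omega_j=B_j-W/2$ for $j\le r$, and put $\omega_{r+1}=-\omega_1$. Define

$$u_{2j-1}=W-(B_j-A_j),\qquad v_{2j-1}=B_j-A_j-\delta_j-w .$$

These numbers are nonnegative and have sum $N-\delta_j$. Define $v_{2j}\in[0,N)$ by

$$v_{2j}\equiv\omega_j-\omega_{j+1}+t_j-v_{2j-1}\pmod N,$$

and let $u_{2j}=N-v_{2j}$.

Suppose that the error is less than $W$, and take a rounding $z$ that shows this. The numbers

$$p_k=\frac12\Bigl(\sum_{i\le k}z_i-\sum_{i>k}z_i\Bigr),\qquad 0\le k\le 2r,$$

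satisfy $p_k-p_{k-1}=z_k$, $p_{2r}=-p_0$, and $|p_k|<W/2$.

Start a token at $p_0+\omega_1$. Let it stay at gate $j$ if $z_{2j-1}=v_{2j-1}$, and advance otherwise. Modulo $N$, its displacement at that gate is $z_{2j-1}-v_{2j-1}$, and $z_{2j}\equiv v_{2j}$. By induction, it reaches gate $j$ at a position congruent to $y_j=p_{2j-2}+\omega_j$. It finishes at a position congruent to $p_{2r}+\omega_{r+1}=-(p_0+\omega_1)$.

We check the rules. Always $B_j-W<y_j<B_j$. If the token advances, then $p_{2j-1}>-W/2$ gives $y_j>B_j-W+u_{2j-1}=A_j$, so advancing is permitted. If it stays, then $p_{2j-1}<W/2$ gives

$$B_j-w-N<y_j<B_j-v_{2j-1}=A_j+\delta_j+w,$$

so advancing is not compulsory. We have found a closed run, a contradiction. □

One combination will be used often. For $10\le s\le N/2$, the *fork* $F(s,t)$ is the gate $G(N-2s;\ t+s-5,\ t+N+5)$ followed by the shift $s$. It takes $x$ to $x+s$ or to $x-s+N$. Since the rules and the notion of a closed run depend only on residues modulo $N$, we record the second outcome as $x-s$. As $w<10$,

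$$\begin{aligned}x\to x+s\quad&\text{is impossible for } x\in[t+5-s,\ t-5],\\ x\to x-s\quad&\text{is impossible for } x\in[t+5,\ t+s-5].\end{aligned}\tag{1}$$

In words, the token jumps a distance $s$ in either direction, but cannot clear the whole interval $(t-5,t+5)$. The gate of a fork contributes a pair of size $2s$.

## 4. Slides.

A gate with advance $\tau$ does very little, but many such gates can stretch one part of the line and compress another. We describe their effect by one-sided guarantees.

A *marker* has a starting position $g$ and an integer *displacement* $\sigma$, and it *ends* at $g+\sigma$. It is either a *floor* or a *ceiling*. A program *obeys* the marker if every run, from $x$ to $y$ say, satisfies

$$x\ge g\ \Rightarrow\ y\ge g+\sigma\quad\text{(floor)},\qquad\qquad x\le g\ \Rightarrow\ y\le g+\sigma\quad\text{(ceiling)}.$$

A *system* consists of finitely many markers together with all their translates by multiples of $N$. It is *compatible* if, for every floor $(g,\sigma)$ and ceiling $(g',\sigma')$ in it with $\sigma>\sigma'$,

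$$g\ge g'+10\qquad\text{or}\qquad g+\sigma\le g'+\sigma'-10. \tag{2}$$

Thus a floor may pull away from a ceiling that starts at least 10 behind it, and may approach a ceiling that ends at least 10 ahead of it. Nothing is required of two markers of the same kind.

**PROPOSITION 4.1.** *For every compatible system there is a program, all of whose gates have advance $\tau$, that obeys every marker.*

*Proof.* We carry the markers to their ends in stages. Let $\sigma_0$ and $\sigma_1$ be the least and greatest displacements. First shift everything by $\sigma_0$. Then, for $\ell=\sigma_0+1,\dots,\sigma_1$ in turn, take all markers of displacement at least $\ell$ one unit to the right, in $q$ *moves* of length $\tau$. The other markers rest meanwhile. The guarantees compose, so it suffices to find a program for one move.

Consider a moving floor and a resting ceiling. The floor has the greater displacement, so its position minus that of the ceiling never decreases during the whole process. By (2), this difference is at least 10 throughout or at most $-10$ throughout.

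If no ceiling rests, use the shift $\tau$. Otherwise the resting ceilings cut the line into intervals of length at most $N$. If such an interval $(A,B)$ contains a moving floor, at position $g$ before the move, then

$$A+10\le g\quad\text{and}\quad g+\tau\le B-10 .$$

For each interval containing a moving floor, counted once modulo $N$, use the gate $G(\tau;A,B-\tau)$. Its parameters are admissible, and it compels an advance on $[A+10,\,B-10]$.

A token advanced by this gate remains in the same translate of $(A,B)$. Consequently no token passes a resting ceiling, and no token is advanced twice in the move. Every token therefore travels $0$ or $\tau$, which takes care of resting floors and moving ceilings. Finally, for a moving floor at $g$, every token in $[g,g+\tau]$ must advance. That floor is obeyed too. □

We call this program a *slide*. It has $q(\sigma_1-\sigma_0)$ gates if, in every move, the moving floors occupy just one of the intervals modulo $N$.

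There is a convenient test for compatibility. For each displacement $\sigma>\sigma_0$, it is enough to find numbers $\lambda$ and $\rho$ with the following property.

> (3) Every ceiling of displacement less than $\sigma$, translates included, starts at or before $\lambda$ or ends at or after $\rho$. Every floor of displacement $\sigma$ has a translate that starts at or after $\lambda+10$ and ends at or before $\rho-10$.

## 5. Nearly equal demands.

Two forks and two slides already produce an error greater than the largest size, however close together the sizes are required to be.

**THEOREM 5.1.** *Let $0<\theta\le1/2$ and $\varepsilon>0$. There is a list with all sizes in $[1-\theta,1]$ and error at least $1+\theta/4-\varepsilon$.*

*Proof.* Put $N=40/\theta$, $h=N/2\ge40$, and $s=h-20$. Consider the following system, for which the last two columns verify (3).

| displacement | floors | ceilings | $\lambda$ | $\rho$ |
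|---|---|---|---|---|
| $-10$ | | $25-h,\ -15$ | | |
| $0$ | $-5,\ h+5$ | $5,\ h-5$ | $-15$ | $h+15$ |
| $10$ | $15,\ h-25$ | | $5$ | $h-5$ |

Let $S$ be its slide, and let $S'$ be the slide for the same system moved by $h$. We claim that

$$a\ \xrightarrow{F(s,0)}\ b\ \xrightarrow{\ S\ }\ c\ \xrightarrow{F(s,h)}\ e\ \xrightarrow{\ S'\ }\ f$$

has no closed run. Here the letters denote successive positions of the token. Translating a run by $N$ changes $a+f$ by $2N$, so we need only exclude $a+f=0$ and $a+f=N$. Taken modulo $N$, the marker guarantees and the restrictions (1) are invariant under $x\mapsto-x$, and hence under $x\mapsto N-x$.

If $a+f=0$, the first symmetry lets us assume $b=a+s$. By (1), either $a>-5$ or $a<25-h$. Each alternative refutes itself:

$$a>-5\Rightarrow b>h-25\Rightarrow c\ge h-15\Rightarrow e\ge5\Rightarrow f\ge5\Rightarrow a\le-5,$$

$$a<25-h\Rightarrow b<5\Rightarrow c\le5\Rightarrow e\le h-15\Rightarrow f\le h-25\Rightarrow a\ge25-h .$$

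If $a+f=N$, the second symmetry lets us assume $e=c+s$. By (1), either $c>h-5$ or $c<25$, and

$$c>h-5\Rightarrow e>N-25\Rightarrow f\ge N-15\Rightarrow a\le15\Rightarrow b\le h-5\Rightarrow c\le h-5,$$

$$c<25\Rightarrow e<h+5\Rightarrow f\le h+5\Rightarrow a\ge h-5\Rightarrow b\ge15\Rightarrow c\ge25 .$$

This proves the claim. Proposition 3.1 gives a list with sizes $N-40$, $N-\tau$, and $N$, and with error at least $N+10-\tau$. Divide by $N$ and take $q$ large. □

At $\theta=1/2$, that is, at $N=80$, we recover $\beta\ge9/8$.

## 6. Beyond 9/8.

To do better we must shorten the period. At $N=78$ the preceding argument would call for guarantees such as $b\ge15\Rightarrow c\ge25$ and $b\le33\Rightarrow c\le33$. These violate (2), since they squeeze $[15,33]$ into an interval of length 8.

They are also more than we need. A token that misses the target by at most 2 can complete a closed run only if it came from near an end of $[15,33]$. An additional gate lets us treat the two ends separately and keep the strict guarantee only there. Each gate has two boundaries, and two gates turn out to suffice for the four places where this difficulty occurs.

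**THEOREM 6.1.** *For every positive integer $q$ there is a rational list of $84q+8$ pairs with error at least $88-1/q$. Four of its sizes are $40$, $40$, $68$, and $70$, and the others are $78$ or $78-1/q$. Consequently $\beta\ge44/39$, and for every $\varepsilon>0$ some instance of* RING LOADING *with largest demand $D>0$ satisfies*

$$L^{\rm opt}\ \ge\ L^*+\Bigl(\frac{44}{39}-\varepsilon\Bigr)D .$$

*Proof.* Let $N=78$. Table 1 specifies four systems of markers. Its last two columns verify (3), so Proposition 4.1 provides slides $S_1,\dots,S_4$.

TABLE 1. *The four slides. Markers are listed by starting position and repeat with period 78.*

| slide | displacement | floors | ceilings | $\lambda$ | $\rho$ |
|---|---|---|---|---|---|
| $S_1$ | −5 | −19, −11, −5 | −15, 3 | | |
| | −3 | 13 | 5 | 3 | 58 |
| | 3 | 15, 27 | 17, 33 | 5 | 58 |
| | 5 | 43 | 35 | 33 | 58 |
| $S_2$ | −5 | 48, 54, 62 | 40, 58 | | |
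| | −3 | 28 | 36 | −20 | 35 |
| | 3 | 8, 20 | 2, 18 | −20 | 33 |
| | 5 | −10 | −2 | −20 | 5 |
| $S_3$ | −4 | 31 | 23 | | |
| | 0 | 33, 37 | 25, 41, 43 | 23 | 97 |
| | 3 | 69, 81, 83 | 73 | 43 | 97 |
| | 7 | 53 | 55 | 43 | 76 |
| $S_4$ | −10 | 27 | 25 | | |
| | −6 | 41 | 37, 49, 51 | 25 | 93 |
| | −3 | 68, 84, 86 | 76, 80 | 51 | 93 |
| | 1 | 62 | 70 | 51 | 73 |

Define two programs, to be read from left to right:

$$P=\bigl(S_1,\ G(10;-2,30),\ S_2\bigr),\qquad Q=\bigl(S_3,\ G(8;19,72),\ S_4\bigr).$$

Modulo 78, the middle gate of $P$ permits its advance of 10 only on $(-2,30)$ and compels it on $[18,20]$. The middle gate of $Q$ permits its advance of 8 only on $(19,72)$ and compels it on $[37,62]$. The complete program is

$$a\ \xrightarrow{F(20,0)}\ b\ \xrightarrow{\ P\ }\ c\ \xrightarrow{F(20,38)}\ e\ \xrightarrow{\ Q\ }\ f .$$

Table 2 records what we need about $P$ and $Q$. In each row every entry implies the next. The first and third implications come from Table 1, and the second comes from the rules of the middle gate. Each row remains true when all its numbers are changed by the same multiple of 78.

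TABLE 2. *Passage of a token through $P$ and $Q$.*

| | on entry | before the middle gate | after the middle gate | on exit |
|---|---|---|---|---|
| P1 | $b\le3$ | $\le-2$ | $\le-2$ | $c\le3$ |
| P2 | $b\le5$ | $\le2$ | $\notin(2,8)$ | $c\notin(5,11)$ |
| P3 | $b\ge13$ | $\ge10$ | $\notin(18,20)$ | $c\notin(21,23)$ |
| P4 | $b\ge15$ | $\ge18$ | $\ge20$ | $c\ge23$ |
| P5 | $b\in[15,17]$ | $\in[18,20]$ | $\ge28$ | $c\ge25$ |
| P6 | $b\in[27,33]$ | $\in[30,36]$ | $\le36$ | $c\le33$ |
| P7 | $b\le35$ | $\le40$ | $\le40$ | $c\le35$ |
| P8 | $b\ge43$ | $\ge48$ | $\ge48$ | $c\ge43$ |
| P9 | $b\ge59$ | $\ge54$ | $\ge54$ | $c\ge49$ |
| P10 | $b\le63$ | $\le58$ | $\le58$ | $c\le53$ |
| P11 | $b\ge67$ | $\ge62$ | $\ge62$ | $c\ge57$ |
| P12 | $b\ge73$ | $\ge68$ | $\ge68$ | $c\ge73$ |
| Q1 | $e\ge3$ | $\ge6$ | $\ge6$ | $f\ge3$ |
| Q2 | $e\ge5$ | $\ge8$ | $\ge8$ | $f\ge5$ |
| Q3 | $e\le23$ | $\le19$ | $\le25$ | $f\le15$ |
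| Q4 | $e\le25$ | $\le25$ | $\notin(25,27)$ | $f\notin(15,17)$ |
| Q5 | $e\ge31$ | $\ge27$ | $\ge27$ | $f\ge17$ |
| Q6 | $e\ge33$ | $\ge33$ | $\notin(37,41)$ | $f\notin(31,35)$ |
| Q7 | $e\ge37$ | $\ge37$ | $\ge41$ | $f\ge35$ |
| Q8 | $e\le41$ | $\le41$ | $\le49$ | $f\le43$ |
| Q9 | $e\le43$ | $\le43$ | $\le51$ | $f\le45$ |
| Q10 | $e\ge53$ | $\ge60$ | $\ge62$ | $f\ge63$ |
| Q11 | $e\in[53,55]$ | $\in[60,62]$ | $\in[68,70]$ | $f\in[65,71]$ |
| Q12 | $e\in[69,73]$ | $\in[72,76]$ | $\le76$ | $f\le73$ |
| Q13 | $e\le73$ | $\le76$ | $\le80$ | $f\le77$ |

Suppose there is a closed run. As before, we may assume that $a+f$ is $0$ or $78$. Throughout we use $b=a\pm20$ and $e=c\pm20$.

First let $a+f=0$. Applying (1) to the first fork leaves four cases.

*Case 1: $b=a+20$ and $a>-5$.* Here $b>15$ and $f<5$. By P4, $c\ge23$, so $e\ge3$, and Q1 gives $f\ge3$. Hence $b\le17$. Now P5 gives $c\ge25$, so $e\ge5$, and Q2 gives $f\ge5$, a contradiction.

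*Case 2: $b=a+20$ and $a<-15$.* Here $b<5$ and $f>15$. By Q3, $e>23$, so $c>3$, and P1 gives $b>3$. Hence $15<f<17$, and Q4 and Q5 give $25<e<31$. Thus $c$ lies in $(5,11)$ or in $(45,51)$. The first is excluded by P2 and the second by P7.

*Case 3: $b=a-20$ and $a>15$.* Here $b>-5$ and $f<-15$. By P12, $c\ge-5$, so $e\ge-25$. Then Q10 gives $f\ge-15$, a contradiction.

*Case 4: $b=a-20$ and $a<5$.* Here $b<-15$ and $f>-5$. By P10, $c\le-25$, so $e\le-5$, and Q13 gives $f\le-1$. Hence $b\ge-19$, and P9 gives $c\ge-29$. Thus $e\in[-9,-5]$ or $e\le-45$. By Q12 or Q8, respectively, $f\le-5$, a contradiction.

Now let $a+f=78$. Applying (1) to the second fork leaves four more cases.

*Case 5: $e=c+20$ and $c>33$.* By Q10, $f\ge63$, so $b\le35$, and P7 gives $c\le35$. Hence Q11 applies, and $7\le a\le13$. Thus $b\in[27,33]$ or $b\le-7$. By P6 or P1, respectively, $c\le33$, a contradiction.

*Case 6: $e=c+20$ and $c<23$.* By Q9, $f\le45$, so $b\ge13$, and P3 gives $c\le21$. Now Q8 gives $f\le43$, so $b\ge15$. Then P4 gives $c\ge23$, a contradiction.

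*Case 7: $e=c-20$ and $c>53$.* By P10, $b>63$, so $f<35$. Since $e>33$, Q5 and Q6 give $17\le f\le31$, that is, $47\le a\le61$. As $b>63$, we must have $b=a+20\ge67$. By P11, $c\ge57$, so $e\ge37$. Then Q7 gives $f\ge35$, a contradiction.

*Case 8: $e=c-20$ and $c<43$.* By Q3, $f\le15$, so $b\ge43$. Then P8 gives $c\ge43$, a contradiction.

There is thus no closed run, and it remains to count the gates. In each system of Table 1, the floors moving at any given stage lie between the same two consecutive resting ceilings, modulo 78. The slides therefore have $10q$, $10q$, $11q$, and $11q$ gates. The four remaining gates have advances $38$, $10$, $38$, and $8$.

Proposition 3.1 now gives a rational list of $2(42q+4)$ pairs, with the stated sizes and with error at least $78+w=88-1/q$. Dividing by 78 and letting $q$ grow proves $\beta\ge44/39$. Clearing denominators and applying Proposition 2.1 proves the last assertion. □

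## 7. Conclusions.

Together with Unda's theorem [8], Theorem 6.1 gives

$$\frac{44}{39}\le\beta\le\frac54 .$$

No limit is needed to pass $9/8$. Taking $q=5$ gives 428 pairs whose error is at least $439/390=1.1256\ldots$ times their largest size. We have made no attempt to shorten this list.

Most of the gap remains, and we do not claim that $44/39$ is the true value. Propositions 3.1 and 4.1 do suggest a different way to look for examples. One chooses a few large gates and the positions of some markers, and the slides supply all the other demands. Two large gates gave $9/8$ and four gave $44/39$. We do not know what can be done with more, or whether any finite list attains $\beta$.

## REFERENCES

[1] S. Cosares and I. Saniee, *An optimization problem related to balancing loads on SONET rings*, Telecommunication Systems, 3 (1994), pp. 165–181.

[2] K. Däubel, *An improved upper bound for the ring loading problem*, SIAM J. Discrete Math., 36 (2022); also arXiv:1904.02119.

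[3] B. Georgiev, J. Gómez-Serrano, T. Tao, and A. Z. Wagner, *Mathematical exploration and discovery at scale*, arXiv:2511.02864, 2025.

[4] *Issue 12 of the AlphaEvolve problem repository*, github.com/google-deepmind/alphaevolve_repository_of_problems/issues/12, as cited in [8].

[5] A. Schrijver, P. Seymour, and P. Winkler, *The ring loading problem*, SIAM J. Discrete Math., 11 (1998), pp. 1–14.

[6] M. Skutella, *A note on the ring loading problem*, SIAM J. Discrete Math., 30 (2016), pp. 327–342.

[7] C. Swamy, V. Traub, L. Vargas Koch, and R. Zenklusen, *Unsplittable cost flows from unweighted error-bounded variants*, arXiv:2510.21287, 2025.

[8] F. Unda, *An upper bound of $L^*+\frac54D$ for the ring loading problem*, arXiv:2612.08877, 2026.
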